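\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Piid}{\mathcal{P}_{\mathrm{iid}}}
\newcommand{\Pfac}{\mathcal{P}_{\mathrm{fac}}}
\DeclareMathOperator*{\avg}{avg}
\allowdisplaybreaks

\title{Breaking the curse of dimensionality for the value of sample information without inner conditional sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a nested expectation $\E f(\E[X\mid Y])$ can be estimated from $N$ joint samples when $Y$ consists of the $K$ measurements of a study. The function $f$ is only Lipschitz, so the expected value of sample information is included. The likelihood is unknown, the latent parameter and its prior are arbitrary, and the payoff is only bounded. If the measurements are conditionally i.i.d.\ with positive densities of smoothness $s>1/2$, the minimax mean squared error is of order
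\[
\min\bigl\{1,\ \exp(\Theta(K^{1/(2s+1)}))\,(N\log N)^{-2s/(2s+1)}\bigr\}
\]
for all $N$ and $K$ simultaneously. Thus the rate is exactly the one-dimensional rate, and the cost is subexponential in the dimension. If the likelihood is only a product of smooth factors in at most $r$ variables each, the corresponding order is $\exp(\Theta(K))(N\log N)^{-2s/(2s+r)}$. For i.i.d.\ measurements from an unknown finite-dimensional family, a number of samples polynomial in $K$ and the inverse accuracy suffices. For study data, these results answer the question of Hironaka and Goda whether the curse of dimensionality can be overcome without inner conditional sampling.
\end{abstract}

\noindent{\small\textbf{Keywords:} nested expectations, value of information analysis, minimax rate, tractability, sparse grids}

\noindent{\small\textbf{AMS subject classifications:} 65C05, 65D40, 65Y20, 62G05, 90B50}

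\section{Introduction}

\subsection{Overview}

The worth of a proposed study is a nested expectation: one averages, over the data $Y$ that the study might produce, the expected payoff of the best decision given $Y$. An analyst can often simulate the study but can neither sample from the posterior nor evaluate the likelihood. For this situation Hironaka and Goda \cite{HG} constructed an estimator that uses only $N$ joint samples. Its mean squared error (MSE) is $O(N^{-1/K}(\log N)^2)$, where $K$ is the dimension of $Y$. Their bound requires a smooth outer function, so it does not cover the expected value of sample information (EVSI). They observe that competing methods also deteriorate with $K$, and they ask whether this curse of dimensionality can be overcome.

We show that it can be overcome for study data, and we determine the dependence on $K$ that takes its place. The measurements of a study are strongly dependent, but they are independent, or interact only locally, once the underlying parameter is given. This structure can be exploited without observing the parameter and without knowing its dimension, its prior or the likelihood. With $s$ denoting the smoothness of the likelihood in the data, the results are as follows.
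\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l}
Measurements, given the parameter & Minimax MSE (capped at order one)\\ \hline
i.i.d.\ (Theorem~\ref{thm:iid}) & $\exp(\Theta(K^{1/(2s+1)}))\,(N\log N)^{-2s/(2s+1)}$\\
interactions of order $r$ (Theorem~\ref{thm:fac}) & $\exp(\Theta(K))\,(N\log N)^{-2s/(2s+r)}$\\
i.i.d., unknown $d$-parameter family (Theorem~\ref{thm:poly}) & $O(K^{d/2+1/(2s)}N^{-1/2})$
\end{tabular}
\end{center}
The first two lines are matching upper and lower bounds. For example, conditionally independent measurements with Lipschitz densities allow EVSI to be estimated with MSE $O((N\log N)^{-2/3})$ in every dimension. Section~\ref{sec:method} describes the estimator, Section~\ref{sec:theory} contains the theorems and their proofs, and Section~\ref{sec:test} returns to the test problems of \cite{HG}.

\subsection{Related Works}

Estimators based on joint samples include post-stratification \cite{HG0,HG}, regression on summaries of the data \cite{Strong}, and kernel smoothing \cite{Hong}. Faster rates have been obtained by kernel ridge regression \cite{WWZ}, least squares on sieves \cite{LDWZ} and, with inner sampling, kernel quadrature \cite{CNB}. In these works the exponent deteriorates with $K$, unless the smoothness grows with $K$ or the conditional mean is assumed to lie in a small class. Assumptions on the conditional mean are risky: the additive model converges to a wrong value in the experiments of \cite{HG}. The importance sampling methods of \cite{Menzies,HGGT} need likelihood evaluations. We know of no earlier matching bounds in $N$ and $K$ for the models considered here.

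The rate $(N\log N)^{-2s/(2s+1)}$ is known for the $L_1$ norm of a function of \emph{one} variable in white noise. The upper bound is due to Lepski, Nemirovski and Spokoiny \cite{LNS}, and the lower bound on Besov balls to Han, Jiao and Mukherjee \cite{HJM}. We take from them unbiased estimation of polynomials of logarithmic degree, and moment matching under a moment constraint. In density estimation, dimension-free exponents are known, up to logarithms, for mixtures of finitely many product densities \cite{VL,CKT} and for a single Markov random field \cite{VTA}. Our models are arbitrary mixtures, and we estimate the functional more accurately than the density itself can be estimated.

We also use sparse grids \cite{BG}, Maurey's sampling argument and its multiscale form \cite{Pisier,CKP}, median-of-means tournaments \cite{LM}, and minimum distance estimation \cite{Yatracos}. Weimar \cite{Weimar} showed that permutation symmetry can make linear tensor product problems tractable. The quantity $K^{1/(2s+1)}$ is the order of the information that $K$ observations can carry about a smooth density \cite{YB}.

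\subsection{Problem Setting}

Let $\theta$ be a random element of an arbitrary measurable space, and let $X=X(\theta)\in\R^J$ satisfy $|X|\le1$, where $|\cdot|$ is the Euclidean norm. Given $\theta$, the vector $Y\in[0,1]^K$ has density $\ell_\theta$. All functions of $(\theta,y)$ are assumed jointly measurable. For a known $1$-Lipschitz function $f:\R^J\to\R$ with $f(0)=0$, we estimate
\[
I=\E f\bigl(\E[X\mid Y]\bigr)\in[-1,1]
\]
from $N$ independent copies of $(X,Y)$. If $X$ lists the net benefits of $J$ decisions and $f(x)=\max_jx_j$, then EVSI equals $I-f(\E X)$. Its second term is estimated from the sample mean with MSE at most $1/N$. For a class $\mathcal P$ of models, put
\[
R_N(\mathcal P)=\sup_f\ \inf_{\hat I}\ \sup_{\mathcal P}\ \E(\hat I-I)^2 .
\]

Smoothness is measured by the Besov norm of $B^s_{p,\infty}$ on a unit cube,
\[
\|\psi\|_{s,p}=\|\psi\|_p+\sup_{u\ne0}|u|^{-s}\|\nabla_u^{\lfloor s\rfloor+1}\psi\|_p .
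\]
Here $\nabla_u$ is the difference with step $u$, and the norm is taken where the difference is defined. H\"older and Sobolev balls of order $s$ are contained in balls of this norm. We consider two classes.

\smallskip
\noindent\emph{Conditionally i.i.d.\ measurements.} For $s>1/2$, the class $\Piid$ consists of all models with
\[
\ell_\theta(y)=\prod_{k=1}^K\pi_\theta(y_k),\qquad 1/L\le\pi_\theta\le L,\qquad\|\pi_\theta\|_{s,2}\le L .
\]

\noindent\emph{Factorized likelihoods.} Let $S_1,\dots,S_Q$ be nonempty sets covering $\{1,\dots,K\}$, with $\max_l|S_l|=r$. Suppose that each index lies in at most $\Delta$ of them. For $s>0$ and $2\Delta\le p<\infty$, the class $\Pfac$ consists of all models with
\[
\ell_\theta(y)=\prod_{l=1}^Q\psi_{l,\theta}(y_{S_l}),\qquad0\le\psi_{l,\theta}\le L,\qquad\|\psi_{l,\theta}\|_{s,p}\le L .
\]
Conditional independence corresponds to $r=\Delta=1$, and Markov follow-up data to $r=\Delta=2$. Neither class requires any regularity in $\theta$.

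\section{Proposed Method}\label{sec:method}

Choose a probability measure $\mu$ on $[0,1]^K$ with a positive density. Densities are taken with respect to $\mu$ in this section and in Section~\ref{ssec:lemmas}, and $\|\cdot\|$ is the $L_2(\mu)$ norm. Assume that the density of $Y$ is at most a known $B\ge1$. Set
\[
Z=(1,X),\qquad h(y)=\E[Z\,\ell_\theta(y)]\in\R^{J+1}.
\]
On the cone $\{(t,x):|x|\le t\}$, the function $F(t,x)=tf(x/t)$, with $F(0)=0$, satisfies $|F(t,x)-F(t',x')|\le2|t-t'|+|x-x'|$. Extend it to a $3$-Lipschitz function on $\R^{J+1}$. By Bayes' rule,
\begin{equation}\label{eq:I}
I=\int F(h(y))\,d\mu(y).
\end{equation}
Unlike the conditional mean, $h$ is linear in the prior. It is an average of products, which is the property we use.

For a finite-dimensional space $V\subset L_2(\mu)$ with orthonormal basis $(\phi_a)$, let $\Lambda_V(y,y')=\sum_a\phi_a(y)\phi_a(y')$. Let $P_V$ be the orthogonal projection, applied to each component, and put $e(V)=\|h-P_Vh\|$. The average $\hat h_V(y)$ of $Z^{(i)}\Lambda_V(Y^{(i)},y)$ over a block of samples is unbiased for $P_Vh(y)$.

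The following \emph{selection rule} chooses a member of a finite family $\V$ of spaces from a batch of $N'$ samples. Let $b$ be the least odd integer with $b\ge\log_2(N'|\V|^2)$, and form $b$ pairs of blocks of size $\lfloor N'/(2b)\rfloor$. Let $\hat D(V,V')$ be the median, over the pairs, of
\[
\langle\hat h_{V'},\hat h'_{V'}\rangle-\langle\hat h_V,\hat h'_V\rangle ,
\]
where $\hat h$ and $\hat h'$ use the two blocks of the pair. Return a minimizer of $V\mapsto\max_{V'}\hat D(V,V')$. If $N'<2b$, return any member.

We also need a smoothed version of $F$. Fix a real Schwartz function $\varphi$ with integral one and Fourier transform supported in $[-1,1]^{J+1}$. Let $F_\tau$ be the convolution of $F$ with $\tau^{J+1}\varphi(\tau\,\cdot)$. Bernstein's inequality $\|\partial^\beta\varphi\|_1\le\|\varphi\|_1$ gives
\begin{equation}\label{eq:smooth}
|F_\tau-F|\le C/\tau,\qquad|\partial^\beta F_\tau|\le C\tau^{|\beta|-1}\quad(|\beta|\ge1),
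\end{equation}
where $C$ depends only on $J$.

\begin{algorithm}\label{alg}
The inputs are a space $V_0$, finite families of spaces $\V_1,\V_2$, and a number $n\ge2$ bounding the dimension of every sum $V_0+V_1+V_2$ with $V_i\in\V_i$. Split the samples into four batches of size $N'=\lfloor N/4\rfloor$.
\begin{enumerate}
\item For each $V_1\in\V_1$, apply the selection rule to $\{V_0+V_1+V_2:V_2\in\V_2\}$, using the first batch.
\item Apply the selection rule to the winners, using the second batch. Call the result $V$.
\item Put $k=\lceil(\log n)/12\rceil$ and $\tau(y)=c_0\sqrt{kN'/(B\Lambda_V(y,y))}$, with a small constant $c_0=c_0(J)$. Let $a(y)$ be the componentwise median of $\hat h_V(y)$ over $4k+1$ equal blocks of the third batch.
\item With $U_i(y)=Z^{(i)}\Lambda_V(Y^{(i)},y)$ from the fourth batch, return
\begin{equation}\label{eq:est}
\hat I=\int\sum_{j=0}^{k-1}\frac1{j!}\avg_{i_1,\dots,i_j\ \mathrm{distinct}}D^jF_{\tau(y)}(a(y))\bigl[U_{i_1}(y)-a(y),\dots,U_{i_j}(y)-a(y)\bigr]\,d\mu(y).
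\end{equation}
\end{enumerate}
The integrand is set to zero where $\Lambda_V(y,y)=0$. If $N'<4k+1$, return $0$.
\end{algorithm}

The inputs will be chosen as follows. Expanding each factor of the likelihood by resolution splits $h$ into blocks. A classical sparse grid keeps every block up to some total resolution, and the many blocks near that boundary cost a power of $\log N$ that grows with $K$. We put the interior blocks in $V_0$. A boundary block is an average of products, so it is close to a short sum of products. The families $\V_1$ and $\V_2$ list the spaces that such short sums generate. Steps 1 and 2 find a good space, which removes the logarithmic loss. Steps 3 and 4 then gain a logarithm over the plug-in estimator.

\begin{remark}\label{rem:cost}
As in \cite{HG}, cost means the number of joint samples. Steps 1 and 2 are exhaustive searches, and we make no claim of computational efficiency for them. For fixed $K$ the optimal exponent needs no search. In the notation of the proof of Theorem~\ref{thm:fac}, the sparse grid space $V=\sum_{|\alpha|\le m}W_\alpha$ has dimension $O(2^mm^{Q})$ and $e(V)=O(2^{-sm/r}m^{Q})$. With $2^m\asymp N^{r/(2s+r)}$, the plug-in estimator $\int F(\hat h_V)\,d\mu$ therefore has MSE $O(N^{-2s/(2s+r)}(\log N)^{2Q})$.
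\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

Throughout, $L$ is at least a constant $L_0(s,r,p)$, which is needed only for the lower bounds. The constants $c,C>0$ may depend on $s,r,p,\Delta,L,J$ and may change from line to line. They do not depend on $K$ or $N$.

\begin{theorem}\label{thm:iid}
Let $s>1/2$ and $\kappa=K^{1/(2s+1)}$. For all $K\ge1$ and $N\ge2$,
\[
c\min\Bigl\{1,\frac{e^{c\kappa}}{(N\log N)^{2s/(2s+1)}}\Bigr\}\le R_N(\Piid)\le\min\Bigl\{1,\frac{e^{C\kappa}}{(N\log N)^{2s/(2s+1)}}\Bigr\}.
\]
\end{theorem}

\begin{theorem}\label{thm:fac}
Let $s>0$. For all $K\ge r$, all admissible $S_1,\dots,S_Q$ and all $N\ge2$,
\[
c\min\Bigl\{1,\frac{e^{cK}}{(N\log N)^{2s/(2s+r)}}\Bigr\}\le R_N(\Pfac)\le\min\Bigl\{1,\frac{e^{CK}}{(N\log N)^{2s/(2s+r)}}\Bigr\}.
\]
\end{theorem}

Both lower bounds hold for $f(x)=\max\{x_1,-x_1\}$, that is, for a choice between two decisions. The next estimator adapts to the informativeness of the study, measured by $\chi=\int(\E\,\ell_\theta(y)^2)^{1/2}dy\ge1$.

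\begin{theorem}\label{thm:poly}
There is an estimator such that, for every model in $\Piid$,
\[
\E(\hat I-I)^2\le C\chi^2K^{1/(2s)}N^{-1/2}.
\]
Suppose that all $\pi_\theta$ belong to a family of densities $\{q_t:t\in[0,1]^d\}$ with $q_t\ge1/L$ and $\|q_t-q_{t'}\|_2\le A\|t-t'\|_\infty$ for some $A>0$. Then $\chi^2\le e\lceil A\sqrt{LK}\rceil^d$. The estimator does not use the family, $d$ or $A$.
\end{theorem}

For the smooth outer functions treated in \cite{HG}, the ordinary Monte Carlo rate is attainable in every dimension.

\begin{corollary}\label{cor}
Fix $K$, let $s\ge r/2$, and suppose that $\nabla f$ is Lipschitz. Over the models in $\Pfac$ for which the density of $Y$ is at least a given positive constant, $I$ can be estimated with MSE $O(1/N)$.
\end{corollary}

\begin{remark}
By Theorem~\ref{thm:iid}, the number of samples needed for a small root mean squared error $\varepsilon$ is, up to a constant factor,
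\[
\exp\bigl(\Theta(K^{1/(2s+1)})\bigr)\,\varepsilon^{-2-1/s}/\log(1/\varepsilon).
\]
Its logarithm is $o(K+1/\varepsilon)$, so the problem is weakly tractable. Theorem~\ref{thm:fac} separates two effects. Factorization alone removes $K$ from the rate, but exponentially many samples are still needed if the measurements are not identically distributed.
\end{remark}

\begin{remark}
Our hypotheses and those of \cite{HG} are not comparable. Hironaka and Goda need neither a density nor a factorization, and they allow unbounded $X$. We need neither their coupling of the posterior laws nor, in the three theorems, their second-order condition on $f$.
\end{remark}

\subsection{A General Upper Bound}\label{ssec:lemmas}

In this subsection, constants depend only on $J$ and on the exponent $\sigma$ introduced below. In the first two lemmas, $N\ge2$ is the size of one batch. The first lemma gains a logarithm on an \emph{arbitrary} space $V$, with no localized basis.

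\begin{lemma}\label{lem:debias}
For a fixed space $V$ of dimension at most $n$, Steps 3 and 4 give
\[
\E(\hat I-I)^2\le C\Bigl(e(V)^2+\frac{Bn}{N\log n}\Bigr).
\]
\end{lemma}

\begin{proof}
If $N<4k+1$, the right side is bounded below by a constant, so assume $N\ge4k+1$. Write $v=P_Vh$ and $w(y)^2=B\Lambda_V(y,y)$. Each component of $U_i(y)$ has variance at most $w(y)^2$, and $\int w^2d\mu\le Bn$. Where $w=0$ we have $v=0$, and the integrand in \eqref{eq:est} equals $F(v)$. We omit the argument $y$ when possible.

Each block in Step 3 has at least $N/(10k)$ samples. If a median deviates, then at least half of the blocks deviate. Chebyshev's inequality thus gives, for each component $l$ and $t\ge1$,
\[
\mathbb P\bigl(|a_l-v_l|>2tw\sqrt{10k/N}\bigr)\le2^{4k+1}(2t)^{-(4k+1)}\le t^{-4k}.
\]
Hence $d=\sum_l|a_l-v_l|$ satisfies $(\E d^{2k})^{1/(2k)}\le Cw\sqrt{k/N}$. For small $c_0$,
\begin{equation}\label{eq:pilot}
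\bigl(\E(\tau d)^{2k}\bigr)^{1/(2k)}\le k/e .
\end{equation}

\underline{The conditional mean.} Given the third batch, the mean of the integrand is the Taylor polynomial of $F_\tau$ at $a$, evaluated at $v$. By \eqref{eq:smooth} it differs from $F(v)$ by at most $C\tau^{-1}(1+(\tau d)^k/k!)$. By \eqref{eq:pilot} and $k!\ge(k/e)^k$, this has root mean square at most $C/\tau$. Minkowski's inequality and \eqref{eq:I} show that the conditional mean of $\hat I$ is within
\[
3e(V)+C\int\tau^{-1}d\mu\le3e(V)+C\sqrt{Bn/(kN)}
\]
of $I$ in root mean square.

\underline{The conditional variance.} Substitute $U_i-a=(U_i-v)+(v-a)$. The integrand becomes
\[
\sum_{j<k}\frac1{j!}\avg A_j[U_{i_1}-v,\dots,U_{i_j}-v],\qquad
A_j=\sum_{l<k-j}\frac1{l!}D^{j+l}F_\tau(a)[(v-a)^{\otimes l},\,\cdot\,].
\]
For $j\ge1$, the entries of $A_j$ are at most $C\tau^{j-1}T$ in absolute value, where $T=\sum_{l<k}(\tau d)^l/l!$. By \eqref{eq:pilot}, $\E T^2\le e^{2k}$.

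Let $\Gamma(y,y')$ be the sum of the absolute values of the entries of $\mathrm{Cov}(U_1(y),U_1(y'))$. Then $\Gamma\le(J+1)^2w(y)w(y')$, so $2\Gamma\tau(y)\tau(y')/N\le k$ for small $c_0$. Terms that use different sets of sample indices are conditionally uncorrelated. Also $j!^2\binom Nj\ge j!(N/2)^j$ for $j<k$. The conditional covariance of the integrands at $y$ and $y'$ is therefore at most
\[
CT(y)T(y')\sum_{j\ge1}\frac{(2\Gamma/N)^j(\tau(y)\tau(y'))^{j-1}}{j!}\le CT(y)T(y')\,e^k\,\frac{\Gamma(y,y')}N .
\]
Each entry of $\mathrm{Cov}(U_1(y),U_1(y'))$ equals $\phi(y)^\top\Sigma\,\phi(y')$, with $\Sigma=\mathrm{Cov}(Z_l\phi(Y),Z_{l'}\phi(Y))$. This matrix has operator norm at most $B$, and hence Frobenius norm at most $B\sqrt n$. By the Cauchy--Schwarz inequality, $\iint\Gamma\,d\mu\,d\mu\le CB\sqrt n$. The expected conditional variance of $\hat I$ is thus at most $Ce^{3k}B\sqrt n/N\le CBn^{3/4}/N$, which proves the lemma.
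\end{proof}

\begin{lemma}\label{lem:select}
Let $\rho\ge1$ bound the rank of $P_V-P_{V'}$ on $L_2(\mu)$ for all $V,V'\in\V$. The output $\hat V$ of the selection rule satisfies
\[
\E\,e(\hat V)^2\le6\min_{V\in\V}e(V)^2+CB\sqrt\rho\,\frac{\log(N|\V|)}N .
\]
\end{lemma}

\begin{proof}
We always have $e(V)^2\le\|h\|^2\le2B$, so we may assume $N\ge2b$. Let $N_1$ be the block size and $A=P_{V'}-P_V$. Then $\|A\|\le1$ and $\|Ah\|\le e(V)+e(V')$.

For a vector-valued function $u$ we have $\E\langle Z,u(Y)\rangle^2\le2B\|u\|^2$. Hence the covariance operator of $\hat h_{V+V'}$ has norm at most $2B/N_1$. The statistic from one pair of blocks is $\langle\hat h_{V+V'},A\hat h'_{V+V'}\rangle$. It has mean $e(V)^2-e(V')^2$ and variance at most
\[
4B\|Ah\|^2/N_1+4B^2(J+1)\rho/N_1^2 .
\]
It is within four standard deviations of its mean with probability at least $15/16$. The median has the same accuracy with probability at least $1-2^{-b}$. With probability at least $1-1/N$, all $V,V'$ therefore satisfy
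\[
|\hat D(V,V')-e(V)^2+e(V')^2|\le\tfrac12\bigl(e(V)^2+e(V')^2\bigr)+\delta,\qquad\delta=CB\sqrt\rho/N_1 .
\]
Let $V^*$ minimize $e$. On this event,
\[
\tfrac12e(\hat V)^2-\tfrac32e(V^*)^2-\delta\le\hat D(\hat V,V^*)\le\max_{V'}\hat D(V^*,V')\le\tfrac32e(V^*)^2+\delta .
\]
The complementary event contributes at most $2B/N$ to the expectation.
\end{proof}

We next isolate the structure shared by the two classes. For $\sigma>0$, put
\[
\lambda=\frac1{100(1+\sigma)},\qquad\eta=\frac{\lambda\min\{1,\sigma\}}2 .
\]
In the following definition, $j_\alpha$ should be read as the resolution of the finest factor of a block, and $t_\alpha$ as the total resolution of its other factors.

\begin{definition}
An \emph{expansion of exponent $\sigma$ and size $\Omega\ge1$} for a class of models consists of countably many multilinear maps $\M_\alpha:G_{\alpha,1}\times\dots\times G_{\alpha,\nu_\alpha}\to L_2(\mu)$ on finite-dimensional normed spaces, integers $j_\alpha,t_\alpha\ge0$, and weights $\omega_\alpha\ge\nu_\alpha\ge1$. None of these depends on the model. With $|\alpha|=j_\alpha+t_\alpha$, and with $W_\alpha$ the span of the range of $\M_\alpha$, we require:
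\begin{enumerate}
\item[(E1)] In every model, $\ell_\theta=\sum_\alpha T_\alpha(\theta)$ in $L_2(\mu)$, where $T_\alpha(\theta)$ is the value of $\M_\alpha$ at vectors of norm at most one that depend measurably on $\theta$.
\item[(E2)] $\|\M_\alpha\|\le\omega_\alpha2^{-\sigma|\alpha|}$ and $\dim W_\alpha\le\omega_\alpha2^{|\alpha|}$.
\item[(E3)] $\dim G_{\alpha,1}\le\omega_\alpha2^{j_\alpha}$ and $\sum_{l\ge2}\dim G_{\alpha,l}\le\omega_\alpha2^{\min\{j_\alpha,t_\alpha\}}$.
\item[(E4)] For all $j,t\ge0$, the weights with $(j_\alpha,t_\alpha)=(j,t)$ sum to at most $\Omega2^{\eta t}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:spaces}
Given such an expansion and an integer $m\ge1$, there are $V_0,\V_1,\V_2$ such that
\begin{gather*}
\dim(V_0+V_1+V_2)\le C\Omega2^m,\qquad\dim V_2\le C\Omega2^{0.7m}\qquad(V_i\in\V_i),\\
\log|\V_1|\le C\Omega^22^{0.4m},\qquad\log|\V_2|\le C\Omega^22^{0.6m},
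\end{gather*}
and such that $\min_{V_1,V_2}e(V_0+V_1+V_2)\le C\Omega2^{-\sigma m}$ in every model of the class.
\end{lemma}

\begin{proof}
By (E2) and (E4), the series $h=\sum_\alpha h_\alpha$, with $h_\alpha=\E[ZT_\alpha(\theta)]$, converges absolutely. We divide its terms into three groups.

\underline{Interior blocks, $|\alpha|\le m-\lambda t_\alpha$.} Let $V_0$ be the sum of their spaces $W_\alpha$. Summing first over $j$ gives $\dim V_0\le C\Omega\sum_t2^{\eta t+m-\lambda t}\le C\Omega2^m$.

\underline{Exterior blocks, $|\alpha|>m+\lambda t_\alpha$.} We discard these. Their norms sum to at most $C\Omega\sum_t2^{\eta t-\sigma(m+\lambda t)}\le C\Omega2^{-\sigma m}$.

\underline{Boundary blocks.} Let $\alpha$ be a remaining index, write $j,t,\nu,\omega$ for its parameters, and put $\rho=\lceil2^{t/20}\rceil$. The average of $\rho$ independent copies of $ZT_\alpha(\theta)$ has mean squared distance at most $2\|\M_\alpha\|^2/\rho$ from $h_\alpha$. Fix a realization that attains this bound.

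In each of its $\rho$ terms, replace all arguments of $\M_\alpha$ except the first by points of fixed $(\nu\sqrt\rho)^{-1}$-nets of the unit balls. By telescoping, the result is within $C\omega2^{-\sigma|\alpha|}\rho^{-1/2}$ of $h_\alpha$. Its components lie in a space
\begin{equation}\label{eq:cand}
\sum_{i=1}^\rho\M_\alpha(G_{\alpha,1},v^i_2,\dots,v^i_\nu),\qquad v^i_l\text{ net points}.
\end{equation}
By (E3), this space has dimension at most $\rho\omega2^j$. Since $\nu\le\omega\le\Omega2^{\eta t}$, the logarithm of the number of such spaces is at most
\begin{equation}\label{eq:count}
\rho\omega2^{\min\{j,t\}}\log(3\nu\sqrt\rho)\le C\Omega(1+t)\,\omega\,2^{t/20+\min\{j,t\}} .
\end{equation}

Let $\V_1$ consist of all sums formed by choosing one space \eqref{eq:cand} for each boundary index with $t_\alpha\le m/3$. Define $\V_2$ in the same way for $t_\alpha>m/3$. For each $t$, at most $2\lambda t+1$ values of $j$ occur among boundary indices. Recall that $\lambda,\sigma\lambda\le0.01$ and $\eta\le0.005$. The total error of the boundary blocks is at most
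\[
C\Omega2^{-\sigma m}\sum_t(1+t)2^{(\eta+\sigma\lambda-1/40)t}\le C\Omega2^{-\sigma m}.
\]
Since $j\le m-(1-\lambda)t$, the boundary blocks with a given $t$ contribute dimension at most $C\Omega2^{m-0.9t}$. This gives both dimension bounds.

Summing \eqref{eq:count} gives $\log|\V_1|\le C\Omega^2\sum_{t\le m/3}(1+t)^22^{1.055t}\le C\Omega^22^{0.4m}$. Every boundary index has $t\le|\alpha|\le m/0.99$ and $\min\{j,t\}\le|\alpha|/2$. Hence $\log|\V_2|\le C\Omega^2m^32^{0.555m/0.99}\le C\Omega^22^{0.6m}$.
\end{proof}

\begin{proposition}\label{prop}
If a class has an expansion of exponent $\sigma$ and size $\Omega$, then Algorithm~\ref{alg}, with suitable inputs, has MSE at most $CB\Omega^3(N\log N)^{-2\sigma/(2\sigma+1)}$ on that class for all $N\ge2$.
\end{proposition}

\begin{proof}
We may assume $N\ge8$. Use Lemma~\ref{lem:spaces} with $2^m\asymp(N\log N)^{1/(2\sigma+1)}$, and take $n=C\Omega2^m$. The spaces compared in one run of Step 1 all contain $V_0+V_1$. Differences of their projections therefore have rank at most $C\Omega2^{0.7m}$. In Step 2 the rank is at most $2n$.

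Apply Lemma~\ref{lem:select} to the run of Step 1 that uses the best $V_1$. Then apply it to Step 2, conditionally on the first batch. The selected space satisfies
\begin{equation}\label{eq:selected}
\E\,e(V)^2\le CB\Omega^3\bigl(2^{-2\sigma m}+2^{0.95m}N^{-1}\log N\bigr).
\end{equation}
Now apply Lemma~\ref{lem:debias} conditionally on $V$. Since $m\asymp\log N$, the MSE is at most $CB\Omega^3(2^{-2\sigma m}+2^m/(mN))$, as required.
\end{proof}

\subsection{The Upper Bounds in Theorems \ref{thm:iid} and \ref{thm:fac}}

Let $\Pi_i$ be the space of piecewise polynomials of degree at most $\lfloor s\rfloor$ on the dyadic cubes of side $2^{-i}$. Let $\mathsf P_i$ be the orthogonal projection onto $\Pi_i$, with $\mathsf P_{-1}=0$. We use three known facts.
\begin{enumerate}
\item[(F1)] $\|\psi-\mathsf P_i\psi\|_p\le C2^{-si}\|\psi\|_{s,p}$ \cite{DP}.
\item[(F2)] For $s>1/2$, the unit ball of $B^s_{2,\infty}[0,1]$ has a $\delta$-net in the supremum norm with at most $\exp(C\delta^{-1/s})$ elements \cite[Section~3.3]{ET}.
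\item[(F3)] If each index lies in at most $\Delta$ of the sets $S_l$, then $\|\prod_lu_l(y_{S_l})\|_2\le\prod_l\|u_l\|_{2\Delta}$ for Lebesgue measure on $[0,1]^K$ \cite{Finner}.
\end{enumerate}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fac}]
Take Lebesgue measure for $\mu$, and put $B=L^Q$ and $\sigma=s/r$. By (F1) there is a constant $A\ge1$ such that $\|(\mathsf P_i-\mathsf P_{i-1})\psi_{l,\theta}\|_p\le A2^{-si}$, and such that $\dim\Pi_i\le A2^{ri}$ in at most $r$ variables.

For $\alpha=(i_1,\dots,i_Q)$ with $i_l\ge0$, put $j_\alpha=r\max_li_l$ and $|\alpha|=r\sum_li_l$. The $l$th space is $\Pi_{i_l}$ in the variables $y_{S_l}$, with norm $A^{-1}2^{si_l}\|\cdot\|_p$. List a space with the largest $i_l$ first, and let $\M_\alpha$ be pointwise multiplication. By (F3), conditions (E1)--(E3) hold with $\omega_\alpha=QA^Q$.

An index with given $(j,t)$ is determined by the position of its largest entry and by its other entries. There are thus at most $Q2^{\eta t}(1-2^{-\eta})^{-Q}$ such indices. Since $Q\le\Delta K$, condition (E4) holds with $\Omega=e^{CK}$. Proposition~\ref{prop} completes the proof.
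\end{proof}

For i.i.d.\ measurements, Lebesgue measure would again cost $e^{CK}$. We instead expand around a coarse net of densities, use symmetry to count the blocks, and build $\mu$ from the expansion.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:iid}]
By (F2), the admissible densities $\pi$ have a $\kappa^{-s}$-net $\mathcal N$ in $L_2$, made of admissible densities, with $|\mathcal N|\le e^{C\kappa}$. Assign each $\theta$ to the first nearest $q\in\mathcal N$. Choose $i_0$ with $\kappa\le2^{i_0}<2\kappa$.

\underline{One coordinate.} Fix $q$. In $L_2(q\,dy)$, consider the increasing spaces
\[
E_0=\{0\},\qquad E_i=\Bigl\{u/q:\ u\in\Pi_{i_0+i},\ \int u=0\Bigr\}\quad(i\ge1).
\]
Let $G_i$ be the orthogonal complement of $E_{i-1}$ in $E_i$. The spaces $G_i$ are orthogonal to each other and to the constants.

For $\theta$ assigned to $q$, put $w=\pi_\theta/q-1$. We have $\mathrm{dist}(w,E_i)\le C\kappa^{-s}2^{-si}$, by the choice of the net for $i=0$ and by (F1) applied to $\pi_\theta-q$ for $i\ge1$. Hence $w=\sum_{i\ge1}w_i$ with $w_i\in G_i$. Since $K\kappa^{-2s}=\kappa$, there is a positive integer $D\le C\kappa$ such that
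\[
K\|w_i\|^2_{L_2(q)}\le D2^{-2si},\qquad\dim G_i\le D2^i .
\]
Give $G_i$ the norm $\sqrt{K/D}\,2^{si}\|\cdot\|_{L_2(q)}$, so that $w_i$ lies in its unit ball.

\underline{The symmetric expansion.} Let $a=(a_1,a_2,\dots)$ be nonnegative integers with $\nu=\sum_ia_i\le K$. Let $i_1\ge\dots\ge i_\nu$ list each $i$ exactly $a_i$ times. Define
\[
\langle a\rangle=\sum_iia_i,\qquad b_a=\prod_i\binom{D+a_i-1}{a_i},
\]
and, for $v_l\in G_{i_l}$,
\[
H_a(v_1,\dots,v_\nu)(y)=\frac1{\prod_ia_i!}\sum_{k_1,\dots,k_\nu\ \mathrm{distinct}}\ \prod_{l=1}^\nu v_l(y_{k_l}),
\]
with $H_0=1$. Multiplying out $\prod_k(1+w(y_k))$ gives
\begin{equation}\label{eq:sym}
\pi_\theta^{\otimes K}/q^{\otimes K}=\sum_aH_a(w_{i_1},\dots,w_{i_\nu})\qquad\text{in }L_2(q^{\otimes K}).
\end{equation}

Group the terms of $H_a$ according to the level $i$ that each coordinate receives. There are at most $K^\nu/\prod_ia_i!$ groups, and they are mutually orthogonal. Each group is an average of products of norm $\prod_l\|v_l\|_{L_2(q)}$. For arguments in the unit balls it follows that
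\begin{equation}\label{eq:Hnorm}
\|H_a(v_1,\dots,v_\nu)\|^2_{L_2(q^{\otimes K})}\le2^{-2s\langle a\rangle}\prod_i\frac{D^{a_i}}{a_i!}\le b_a2^{-2s\langle a\rangle}.
\end{equation}
The map $H_a$ is symmetric in arguments of equal level. Its range therefore spans a space of dimension at most
\begin{equation}\label{eq:Hdim}
\prod_i\binom{D2^i+a_i-1}{a_i}\le b_a2^{\langle a\rangle}.
\end{equation}
For each fixed $z\in(0,1)$, the negative binomial series gives
\begin{equation}\label{eq:gen}
\sum_ab_az^{\langle a\rangle}\le\prod_{i\ge1}(1-z^i)^{-D}\le e^{C(z)\kappa}.
\end{equation}

\underline{The reference measure.} Let $\Lambda_{q,a}$ be the projection kernel, in $L_2(q^{\otimes K})$, of the span of the range of $H_a$. Set
\[
\Phi(y)=\sum_{q\in\mathcal N}q^{\otimes K}(y)\sum_a\sqrt{b_a}\,2^{-s\langle a\rangle}\Lambda_{q,a}(y,y)^{1/2},\qquad B=\int\Phi\,dy .
\]
By \eqref{eq:sym}, \eqref{eq:Hnorm} and the Cauchy--Schwarz inequality, $\pi^{\otimes K}\le\Phi$ almost everywhere for each admissible $\pi$. The integral of $\Lambda_{q,a}(y,y)$ against $q^{\otimes K}$ is the dimension bounded in \eqref{eq:Hdim}. Since $s>1/2$, \eqref{eq:gen} gives
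\[
B\le|\mathcal N|\sum_ab_a2^{-(s-1/2)\langle a\rangle}\le e^{C\kappa}.
\]
Take $d\mu=\Phi\,dy/B$. The $\mu$-density of $Y$ is then at most $B$. Since $q^{\otimes K}\le\Phi$, multiplication by $Bq^{\otimes K}/\Phi$ maps $L_2(q^{\otimes K})$ into $L_2(\mu)$ with norm at most $\sqrt B$.

\underline{Conditions (E1)--(E4).} For $\alpha=(q,a)$, put
\[
\M_\alpha=(Bq^{\otimes K}/\Phi)H_a,\qquad j_\alpha=i_1,\qquad t_\alpha=i_2+\dots+i_\nu,\qquad\omega_\alpha=BKDb_a .
\]
For $a=0$, regard $\M_\alpha$ as a linear map on $\R$ and put $j_\alpha=t_\alpha=0$. If $\theta$ is not assigned to $q$, use zero arguments. Conditions (E1)--(E3), with $\sigma=s$, follow from \eqref{eq:sym}--\eqref{eq:Hdim} and $\dim G_i\le D2^i$.

For fixed $j\ge1$, deleting the entry $i_1=j$ maps $a$ injectively to a sequence $a'$ with $\langle a'\rangle=t_\alpha$ and $b_a\le Db_{a'}$. By \eqref{eq:gen} with $z=2^{-\eta}$, the sum in (E4) is at most $|\mathcal N|BKD^2e^{C\kappa}2^{\eta t}$. Thus $\Omega\le e^{C\kappa}$, and Proposition~\ref{prop} completes the proof.
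\end{proof}

\subsection{The Lower Bounds in Theorems \ref{thm:iid} and \ref{thm:fac}}

Priors of the following kind appear in \cite{HJM}. We give a direct construction.

\begin{lemma}\label{lem:moments}
For $2\le p<\infty$ there are $c_1,C_1>0$ with the following property. For every integer $k\ge1$ there are probability measures $\nu_0,\nu_1$ on $[-k,k]$ that have equal moments of all orders below $2k$ and satisfy
\[
\int|x|^pd\nu_i\le C_1\quad(i=0,1),\qquad\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c_1 .
\]
\end{lemma}

\begin{proof}
Let $b=\lceil p/2\rceil+1$ and $\mathcal X=\{1,\dots,k\}\cup\{1/2,1/3,\dots,1/(b+1)\}$. The numbers $w_x=\prod_{x'\in\mathcal X\setminus\{x\}}(1-x^2/x'^2)^{-1}$ are the Lagrange weights for evaluating a polynomial at $0$ from its values at the points $x^2$. Hence $\nu=\sum_xw_x\delta_x-\delta_0$ annihilates the even polynomials of degree below $2k$.

For an integer $x$, the other integer nodes contribute the factor $2k!^2/((k-x)!(k+x)!)\le2$ to $|w_x|$. Each fractional node contributes at most $x^{-2}$. So $|w_x|\le2x^{-p-2}$. The weights of the fractional nodes are bounded uniformly in $k$. Therefore $\int(1+x^p)\,d|\nu|\le C$.

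If $P$ interpolates $t^2/(u+t^2)$ at the points $u=x^2$, then $t^2-(u+t^2)P(u)=t^2\prod_x(x^2-u)/(x^2+t^2)$. Setting $u=0$ yields
\[
\sum_xw_x\frac{x^2}{x^2+t^2}=\prod_x(1+t^2/x^2)^{-1}\ge\exp\Bigl(-t^2\sum_xx^{-2}\Bigr).
\]
Integration over $t>0$ gives $\int x\,d\nu\ge c$. The positive and negative parts of $\nu$ have the same mass, which lies in $[1,C]$. Normalize and symmetrize them to obtain $\nu_1$ and $\nu_0$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
We treat both theorems together. Put $r=1$ and $p=2$ for Theorem~\ref{thm:iid}, put $\kappa=K$ for Theorem~\ref{thm:fac}, and write $\gamma=2s/(2s+r)$. It suffices to take $J=1$ and $f(x)=|x|$. Fix $\delta\in(0,1/4]$ with $3\delta(C_1+1+c_1)\le c_1/8$.

Let $\beta\ne0$ be a smooth function supported in $(0,1)^r$, with $|\beta|\le1$, that is odd under the reflection $y_1\mapsto1-y_1$. If $g$ is a linear combination of rescaled copies of $\beta$ on disjoint cubes of side $w$, then
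\begin{equation}\label{eq:bump}
\|g\|_{s,p}\le Cw^{-s}\|g\|_p .
\end{equation}
Indeed, a difference of $g$ of order $l=\lfloor s\rfloor+1$ and step $u$ has norm at most $C\min\{1,(|u|/w)^l\}\|g\|_p$.

\underline{The models.} Let $\theta=(z,x)$ be uniform, where $z$ takes $M$ values and $x=\pm1$, and let $X=x$. The data will identify $z$, at least with high probability. Each value of $z$ carries its own perturbation $g_z$, which has integral zero, satisfies $|g_z|\le1/2$, and is supported on a cube $E$.

For $\Pfac$, assume $|S_1|=r$ and let $E=[0,1]^r$. Fix smooth densities $\varrho_0,\varrho_1$ on $[0,1]$ with disjoint supports. Let $z$ range over the $M=2^{K-r}$ binary vectors indexed by $k\notin S_1$, and put
\[
\ell_\theta(y)=(1+xg_z(y_{S_1}))\prod_{k\notin S_1}\varrho_{z_k}(y_k).
\]
Attach each $k\notin S_1$ to one set $S_l$ that contains it. Then the model belongs to $\Pfac$ whenever all $\|g_z\|_{s,p}\le1$. It has $I=M^{-1}\sum_z\|g_z\|_1$.

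For $\Piid$, let $E=[0,\delta/K]$ and $n_1=\lfloor c'\kappa\rfloor$, with $c'$ small. If $n_1<8$, take $M=1$ and $q_z=1$. Otherwise the Varshamov--Gilbert bound \cite[Lemma~2.9]{Tsybakov} provides $M\ge2^{n_1/8}$ vectors $z\in\{0,1\}^{n_1}$ at mutual Hamming distance at least $n_1/8$. Put $q_z=1+cn_1^{-s}\sum_lz_l\beta_l$, where the $\beta_l$ are copies of $\beta$ on $n_1$ equal subintervals of $[1/2,1]$. For small $c$ we have $|q_z-1|\le1/2$ and $\|q_z-1\|_{s,2}\le1$.

Distinct $q_z$ have Hellinger affinity at most $1-cn_1^{-2s}$. Hence the maximum likelihood partition $(D_z)$ of $[0,1]^{K-1}$ satisfies
\[
q_z^{\otimes(K-1)}(D_z^c)\le2^{n_1}\exp\bigl(-c(K-1)n_1^{-2s}\bigr)\le\delta
\]
when $c'$ is small. For $M=1$ the error probability is zero. Put $\pi_\theta=q_z+xg_z$. This model belongs to $\Piid$ whenever all $\|g_z\|_{s,2}\le1$. We claim that
\begin{equation}\label{eq:sandwich}
(1-3\delta)\frac KM\sum_z\|g_z\|_1\le I\le\frac KM\sum_z\|g_z\|_1 .
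\end{equation}
Since $I=\int|\E[X\ell_\theta(y)]|\,dy$, the upper bound follows by telescoping $(q_z+g_z)^{\otimes K}-(q_z-g_z)^{\otimes K}$. For the lower bound, consider the $K$ disjoint sets on which exactly one coordinate $y_k$ lies in $E$. With $y'$ denoting the other coordinates, on such a set
\[
\E[X\ell_\theta(y)]=\frac1M\sum_zg_z(y_k)\,q_z^{\otimes(K-1)}(y').
\]
For $y'\in D_z$, bound the absolute value below by that of term $z$ minus those of the other terms. Under $q_z^{\otimes(K-1)}$, the set $D_z\cap(E^c)^{K-1}$ has probability at least $1-2\delta$, and $D_z^c$ has probability at most $\delta$. Integration proves \eqref{eq:sandwich}.

In both constructions, $ce^{c\kappa}\le M\le2^K$.

\underline{Small samples.} Take all $g_z=0$, so that $I=0$. Compare this with the model in which $X=\zeta_z$ for a vector of signs $\zeta$. That model has $I\ge1-2\delta$, because $z$ can be recovered from $Y$ with probability at least $1-\delta$. If $\zeta$ is uniformly random, the two samples have the same law given that no value of $z$ repeats. A repeat has probability at most $N^2/(2M)$. Hence
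\begin{equation}\label{eq:small}
R_N\ge c\qquad\text{for }N\le\sqrt M .
\end{equation}

\underline{Large samples: separation.} Let $N\ge N_0=\lceil C_2K^{C_2}M\rceil$, with $C_2$ large. Put
\[
u=\bigl\lceil(80KN\log N/M)^{1/(2s+r)}\bigr\rceil,\quad n=u^r,\quad k=\lceil\log_2(10Mn)\rceil,\quad\varepsilon=c_2(Ku)^{-s},
\]
where $c_2\le1$ is small. Divide $E$ into $n$ congruent cells carrying copies $\beta_i$ of $\beta$, and set $g_z=\varepsilon\sum_i\xi_{z,i}\beta_i$. Under hypothesis $b\in\{0,1\}$, the $\xi_{z,i}$ are independent with the law $\nu_b$ of Lemma~\ref{lem:moments}.

We have $k\le C(K+\log u)$ and $u^{2s+r}\ge C_2K^{C_2}$. For large $C_2$ we also have $Mn\le N^3$, so that $k\le10\log N$. It follows that
\begin{equation}\label{eq:par}
4K\varepsilon^2k^2\le1,\qquad8KNk\varepsilon^2\le Mn .
\end{equation}
In particular $|g_z|\le1/2$ for every draw of $\xi$. Write $m_b=\int|x|\,d\nu_b$. By Hoeffding's inequality, outside an event of probability $3M\exp(-cn/k^{2p})\le1/10$, every $z$ satisfies
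\[
\frac1n\sum_i|\xi_{z,i}|^p\le C_1+1,\qquad\Bigl|\frac1n\sum_i|\xi_{z,i}|-m_b\Bigr|\le\frac{c_1}8 .
\]
When these inequalities hold and $c_2$ is small, \eqref{eq:bump} shows that the model belongs to the class. Moreover $|I/\varepsilon'-m_b|\le c_1/4$, where $\varepsilon'=\varepsilon\|\beta\|_1$ for $\Pfac$ and $\varepsilon'=\delta\varepsilon\|\beta\|_1$ for $\Piid$. The two hypotheses thus separate $I$ by at least $c_1\varepsilon'/2$.

\underline{Large samples: indistinguishability.} Reveal $\theta$ with each sample. Call $Y_{S_1}$ an observation in the first construction, and call each coordinate of $Y$ that lies in $E$ an observation in the second. Describe an observation by its cell $i$, its position $t$ after folding the cell by the reflection, and the side of the cell on which it lies.

The law of everything except the sides does not depend on $\xi$, so we condition on it. Given $\xi$, the sides are independent signs with means $x\varepsilon\xi_{z,i}\beta_i(t)$. Under either hypothesis, their law is a product over the pairs $(z,i)$.

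Suppose that a pair $(z,i)$ has $T$ observations. Expand the two laws of its signs in the Walsh basis of $\{\pm1\}^T$. The coefficients of order below $2k$ agree. By Parseval's identity, the squared total variation distance is at most
\[
\sum_{j\ge2k}\binom Tj(\varepsilon k)^{2j}\le16^{-k}\exp(4\varepsilon^2k^2T).
\]
A sample contributes to $(z,i)$ with probability at most $1/(Mn)$, and it contributes at most $K$ observations. By \eqref{eq:par},
\[
\E\exp(4\varepsilon^2k^2T)\le\exp\bigl(8KN\varepsilon^2k^2/(Mn)\bigr)\le e^k .
\]
Summing over the pairs, the total variation distance between the two hypotheses is at most $Mn(e/16)^{k/2}\le Mn2^{-k}\le1/10$.

Threshold any estimator at $\varepsilon'(m_0+m_1)/2$ to obtain a test. Its two error probabilities sum to at least $9/10$. After removing the two exceptional events, we see that in some model of the class the estimator errs by at least $c_1\varepsilon'/4$ with probability at least $7/20$. Therefore
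\begin{equation}\label{eq:large}
R_N\ge c\varepsilon^2\ge cK^{-C}\bigl(M/(N\log N)\bigr)^\gamma\qquad\text{for }N\ge N_0 .
\end{equation}

\underline{Conclusion.} For $\sqrt M<N<N_0$, monotonicity in $N$ and $\log N_0\le CK$ give $R_N\ge R_{N_0}\ge cK^{-C}$. Together with \eqref{eq:large}, this shows that
\[
R_N\ge cK^{-C}M^{\gamma/2}(N\log N)^{-\gamma}\qquad\text{for all }N>\sqrt M .
\]
Since $K^{-C}M^{\gamma/2}\ge ce^{c\kappa}$, this and \eqref{eq:small} prove both lower bounds.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:poly} and Corollary \ref{cor}}

In this subsection $\mu$ is Lebesgue measure.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We may assume $N\ge K^{1/s}$. For $j\ge0$, round $X$ to accuracy $c2^{-j}$ and, using (F2), round $\pi_\theta$ to uniform accuracy $c2^{-j}/K$. Since $\pi_\theta\ge1/L$, this gives a function $A_j(\theta)$ with
\[
|A_j(\theta)-Z\ell_\theta|\le2^{-j}\ell_\theta\quad\text{pointwise}.
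\]
It ranges over a fixed set of at most $\exp(C(K2^j)^{1/s})$ elements. With $A_{-1}=0$, we have $|A_j-A_{j-1}|\le3\cdot2^{-j}\ell_\theta$. Thus an average of $M_j$ independent copies of $A_j-A_{j-1}$ has expected $L_1$ distance at most $3\cdot2^{-j}\chi/\sqrt{M_j}$ from its mean.

Take $M_j=4^{m-j}(j+1)^4$ for $0\le j\le m$. Let $\mathcal H$ be the set of all possible sums of these $m+1$ averages. It does not depend on the model. Since $1/s<2$,
\[
\min_{u\in\mathcal H}\|u-h\|_1\le C\chi2^{-m},\qquad\log|\mathcal H|\le C\sum_jM_j(K2^j)^{1/s}\le CK^{1/s}4^m .
\]
Let $\phi$ range over the functions $(u-u')/|u-u'|$ with $u,u'\in\mathcal H$, where $0/0=0$. Choose $\hat h\in\mathcal H$ to minimize
\[
S(u)=\max_\phi\Bigl|\int\langle\phi,u\rangle\,dy-\frac1N\sum_i\langle\phi(Y^{(i)}),Z^{(i)}\rangle\Bigr| .
\]
For every $u\in\mathcal H$, we have $\|\hat h-u\|_1\le2S(u)\le2\|u-h\|_1+2S(h)$. Hoeffding's inequality and a union bound give $\E S(h)^2\le C\log(2|\mathcal H|)/N$. Hence $\int F(\hat h)\,dy$ has MSE at most $C(\chi^24^{-m}+K^{1/s}4^m/N)$. The choice $4^m\asymp(N/K^{1/s})^{1/2}$ proves the first claim.

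For the second, divide $[0,1]^d$ into $M=\lceil A\sqrt{LK}\rceil^d$ equal cubes. Let $\bar q$ be the average of $q_t^{\otimes K}$ over their centers. For each $\theta$, some center $t$ satisfies $\int\pi_\theta^2/q_t\le1+1/K$. By the Cauchy--Schwarz inequality, $\chi^2\le\E\int\ell_\theta^2/\bar q\le M(1+1/K)^K\le eM$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here constants may also depend on $K$, on $f$ and on the lower bound for the density $p_Y$ of $Y$. Run Steps 1 and 2 with $2^m\asymp N^{r/(2s+r)}$, and compute $\hat h_V$ from fresh samples. By \eqref{eq:selected}, $\E\|\hat h_V-h\|^2\le CN^{-2s/(2s+r)}\le CN^{-1/2}$.

Make five independent copies. Choose the copy $\hat h$ for which the smallest ball centered at it and containing three copies has the least radius. If three copies are within $t$ of $h$, then $\hat h$ is within $3t$. Hence $\mathbb P(\|\hat h-h\|>tN^{-1/4})\le Ct^{-6}$, and $\E\|\hat h-h\|^4\le C/N$.

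Project $\hat h(y)$ onto the cone $\{|x|\le t\}$, and write the result as $\hat p(y)(1,\hat g(y))$ with $|\hat g|\le1$. With $g(y)=\E[X\mid Y=y]$, we have $p_Y|\hat g-g|\le2|\hat h-h|$. Now apply the usual one-step correction: average
\[
f(\hat g(Y))+\langle\nabla f(\hat g(Y)),X-\hat g(Y)\rangle
\]
over a fresh batch of order $N$ samples. The conditional variance is $O(1/N)$. The conditional bias is at most $C\int p_Y|\hat g-g|^2dy\le C\|\hat h-h\|^2$, and its mean square is $O(1/N)$.
\end{proof}

\section{Test Problems}\label{sec:test}

We report no new simulations, but we indicate how the two test problems of \cite{HG} relate to the theory.

In their first problem, $K=7$ or $10$ measurements are conditionally i.i.d.\ given a binary parameter. After rescaling to $[0,1]$, each density is constant on the two halves of the interval. The upper bound in Theorem~\ref{thm:fac} uses smoothness only through the approximation bound (F1), which these densities satisfy for every $s$. The plug-in estimator of Remark~\ref{rem:cost} therefore attains any MSE exponent below $1$, compared with the nominal exponents $1/7$ and $1/10$ of \cite{HG}. The example also shows why an additive regression can fail: additivity holds for the log-likelihood given $\theta$, and it need not hold for the conditional mean.

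In their second problem, the noise is Gaussian with a diagonal plus rank-one covariance matrix. Including the error of the shared control arm in $\theta$ makes the coordinates conditionally independent. Enlarging $\theta$ in this way does not affect our bounds. This problem has unbounded variables, however, so the theorems as stated apply only to bounded versions of it.

\section{Concluding Remarks}

For study data with a factorized likelihood, the best rate for a nested expectation depends on the order of interaction given the parameter and not on the number of measurements. This holds exactly, including the logarithmic factor. The number of measurements enters only through a prefactor, which is $\exp(\Theta(K))$ in general and $\exp(\Theta(K^{1/(2s+1)}))$ for i.i.d.\ measurements. For fixed $K$ and H\"older factors, the factorization may even be unknown and vary with $\theta$, since one can take all $r$-element sets as the $S_l$.

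Three questions remain. We do not know whether the optimal dependence on $K$ can be attained with comparable running time. Theorem~\ref{thm:iid} leaves open the range $s\le1/2$. Finally, we have not shown that the exponent $1/2$ in Theorem~\ref{thm:poly} is the best one compatible with a polynomial prefactor.

\begin{thebibliography}{99}\small
\bibitem{BG} H.-J. Bungartz and M. Griebel. Sparse grids. \emph{Acta Numer.} 13, 2004.
\bibitem{CKP} B. Carl, I. Kyrezi and A. Pajor. Metric entropy of convex hulls in Banach spaces. \emph{J. London Math. Soc.} 60, 1999.
\bibitem{CNB} Z. Chen, M. Naslidnyk and F.-X. Briol. Nested expectations with kernel quadrature. arXiv:2502.18284.
\bibitem{CKT} J. Chhor, O. Klopp and A. B. Tsybakov. Generalized multi-view model: adaptive density estimation under low-rank constraints. arXiv:2404.17209.
\bibitem{DP} R. A. DeVore and V. A. Popov. Interpolation of Besov spaces. \emph{Trans. Amer. Math. Soc.} 305, 1988.
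\bibitem{ET} D. E. Edmunds and H. Triebel. \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press, 1996.
\bibitem{Finner} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1992.
\bibitem{HJM} Y. Han, J. Jiao and R. Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. arXiv:1710.03863.
\bibitem{HGGT} T. Hironaka, M. B. Giles, T. Goda and H. Thom. Multilevel Monte Carlo estimation of the expected value of sample information. \emph{SIAM/ASA J. Uncertain. Quantif.} 8, 2020.
\bibitem{HG0} T. Hironaka and T. Goda. An efficient estimation of nested expectations without conditional sampling. \emph{J. Comput. Appl. Math.} 421, 2023.
\bibitem{HG} T. Hironaka and T. Goda. Estimating nested expectations without inner conditional sampling and application to value of information analysis. arXiv:2306.04363.
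\bibitem{Hong} L. J. Hong, S. Juneja and G. Liu. Kernel smoothing for nested estimation with application to portfolio risk measurement. \emph{Oper. Res.} 65, 2017.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem{LDWZ} R. Liu, L. Ding, W. Wang and L. Zou. Improved convergence rate of nested simulation with LSE on sieve. arXiv:2310.11756.
\bibitem{LM} G. Lugosi and S. Mendelson. Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.} 22, 2020.
\bibitem{Menzies} N. A. Menzies. An efficient estimator for the expected value of sample information. \emph{Med. Decis. Making} 36, 2016.
\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{Strong} M. Strong, J. E. Oakley, A. Brennan and P. Breeze. Estimating the expected value of sample information using the probabilistic sensitivity analysis sample. \emph{Med. Decis. Making} 35, 2015.
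\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{VL} R. A. Vandermeulen and A. Ledent. Beyond smoothness: incorporating low-rank analysis into nonparametric density estimation. arXiv:2204.00930.
\bibitem{VTA} R. A. Vandermeulen, W. M. Tai and B. Aragam. Dimension-independent rates for structured neural density estimation. arXiv:2411.15095.
\bibitem{WWZ} W. Wang, Y. Wang and X. Zhang. Smooth nested simulation: bridging cubic and square root convergence rates in high dimensions. arXiv:2201.02958.
\bibitem{Weimar} M. Weimar. The complexity of linear tensor product problems in (anti)symmetric Hilbert spaces. \emph{J. Approx. Theory} 164, 2012.
\bibitem{YB} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1999.
\bibitem{Yatracos} Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.
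\end{thebibliography}

\end{document}
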